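# A sharp firing-rate threshold for the robustness of splay states in finite networks of excitable neurons

Claude

*Autonomous unpublished manuscript*

**Abstract.** The robustness of self-sustained activity is studied in fully coupled networks of $N$ excitable quadratic integrate-and-fire neurons that exchange brief excitatory step pulses of total strength $G$. For $G>2\pi$ these networks have a splay state, surrounded by a neutral family of periodic solutions. We show that its response to weak perturbations changes at $G_c=3\pi/\sqrt2$, where a large network fires at $\sqrt2$ times the rate at the onset of splay states. For $2\pi<G<G_c$, all large $N$ and all short pulses, inputs of arbitrarily small amplitude and energy drive the splay state to rest. Noise of small intensity $\sigma$ then does so within time $C/\sigma$ with probability at least $e^{-C/\sigma}$, so there is no Arrhenius barrier. For $G>G_c$, every odd $N\ge3$ and pulses that are short enough depending on $G$ and $N$, the whole neutral family is an attractor and the barrier is positive. The value $G_c$ cannot be improved in either statement.

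## 1. Introduction

Activity that is sustained by recurrent excitation and coexists with a quiescent state is the standard model of working memory. To store information, this activity must withstand weak inputs and noise. One usually pictures it at the bottom of a well, from which noise of intensity $\sigma$ removes it at an Arrhenius rate $e^{-\mathcal B/\sigma^2}$. The barrier $\mathcal B$ is the least energy of an input that switches the activity off [9]. Such lifetimes have been estimated in [14, 18]. Modeling studies also indicate that low-rate activity is hard to maintain with fast synapses [25], and that synchronizing inputs or noise can terminate it [11, 12].

Dipoppa, Krupa, Torcini and Gutkin [7] made the finite-size problem tractable by coupling excitable quadratic integrate-and-fire (QIF) neurons through step pulses. They computed the splay states, in which the neurons fire in turn at equal intervals, and found the faster one to be marginally stable. Its $N-3$ nontrivial neutral directions come from the constants of motion of Watanabe and Strogatz [26], and it is surrounded by a continuous family of periodic solutions. They left open the structure of the states that separate this activity from rest. Later work has treated Floquet spectra for general neuron models [20], and reduced equations and chaos for small networks of theta neurons [15, 16]. To our knowledge, none of these studies decides whether the splay state is protected by a barrier.

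Local stability cannot decide this, because a slow input changes the constants of motion at almost no cost. The answer depends on the entire family of periodic solutions and on everything that bifurcates from it. We show that for brief pulses there is an explicit critical coupling.

Below the critical coupling, in every large network, a continuous path of periodic solutions leads from the splay state to a period-doubled state with three clusters. The unstable manifold of this state reaches rest, so the barrier is exactly zero. Above the critical coupling, for odd $N$ and sufficiently short pulses, every member of the neutral family is transversally attracting, and the barrier is positive.

Our coordinates are a form of the Möbius reduction of [26, 17], written with the complex Riccati variable of [19]. The continuation argument follows the degree method of Rabinowitz [21], and the analysis of the three-cluster state is in the spirit of the anti-integrable limit [1]. If the term due to excitability is removed, our reduced equation becomes the planar logarithmic Minkowski problem. The upper spectral bound in Lemma 4.1 then corresponds to the local form [13] of the planar log-Brunn–Minkowski inequality [4]. We give a direct proof that includes this term.

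The model and the main theorem are stated in §2, and the return map is derived in §3. The positive barrier is established in §4. In §5 we construct the path of periodic solutions for $\delta$-pulses, and in §6 we transfer it to finite networks with step pulses. The results are discussed in §7. Cluster states, the infinite size limit and the dependence on inputs are treated in §A, §B and §C.

## 2. Model and Dynamical Regimes

Time is measured in units of the membrane time constant. The network of [7], with an input $f_j$ added to each neuron, is

$$\dot v_j=v_j^2-1+I(t)+f_j(t),\qquad I(t)=\frac{G}{N\varepsilon}\,\#\{n:\ t-\varepsilon<t_n\le t\}.\tag{2.1}$$

Here $j=1,\dots,N$, the $t_n$ are the spike times of all neurons, and $\varepsilon$ is the pulse duration. A neuron fires when $v_j=+\infty$ and is reset to $-\infty$. For noise we take $f_j=\sigma\dot W_j$, with independent standard Brownian motions. These solutions are defined pathwise in §C.

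The network is *extinct* when $I=0$ and all $v_j<0$. Without input it then relaxes to the rest state $v_j=-1$. Let $\tau$ be the first time of extinction. The *barrier* of an initial state is

$$\mathcal B=\inf\Big\{\tfrac12\sum_j\int_0^\tau f_j^2\,dt:\ \tau<\infty\Big\}.$$

For $f=0$, the substitution $v_j=-\dot u_j/u_j$ gives Hill's equation

$$\ddot u+(I-1)u=0,\tag{2.2}$$

and the spikes are the zeros of the $u_j$.

Let $I\ge0$ be a $P$-periodic measure of mass $G$ per period. We call $I$ *locked* if consecutive zeros of every nonzero solution of (2.2) are exactly $P$ apart. Equivalently, the lowest eigenvalue of $H=-d^2/dt^2+1-I$ on $P$-antiperiodic functions is zero and double. A *locked state* is a set of $N$ spike times modulo $P$, possibly coincident, whose current is locked. It defines a periodic solution of the unforced network.

**Lemma 2.1.** *A locked current satisfies $P\ge4/G$ and $G\le P+\pi^2/P$.*

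*Proof.* The first bound is Lyapunov's inequality. For the second (compare [10]), add the nonnegative values of the quadratic form of $H$ on $\cos(\pi t/P)$ and $\sin(\pi t/P)$. ∎

For $G>2\pi$, therefore, no locked period lies strictly between

$$P_\pm=\tfrac12\big(G\pm\sqrt{G^2-4\pi^2}\big),\qquad P_-<\pi<P_+ .$$

A *fast splay state* is a locked state with equally spaced spikes and $P<\pi$. One exists for all $N\ge3$, $\varepsilon>0$ and $G>2\pi$. Indeed, for equal spacing the lowest antiperiodic eigenvalue is double by symmetry. By the proof above it is positive for $P<4/G$ and negative for $P=\pi$.

Set $G_c=3\pi/\sqrt2$. This is the coupling at which $P_-=\pi/\sqrt2$.

**Theorem 2.2.** *Let the network start in a fast splay state.*

*(a) Let $2\pi<G<G_c$. There are $N_0$ and $\varepsilon_0>0$, depending only on $G$, such that $\mathcal B=0$ whenever $N\ge N_0$ and $0<\varepsilon\le\varepsilon_0$. More precisely, for every large $t$ some input with $|f_j|\le C/t$ gives $\tau\le t$. Under noise, for all small $\sigma$,*

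$$\mathbb P(\tau\le C/\sigma)\ge e^{-C/\sigma}.$$

*(b) Let $G>G_c$ and let $N\ge3$ be odd. There is $\varepsilon_1>0$, depending on $G$ and $N$, such that $\mathcal B>0$ whenever $0<\varepsilon\le\varepsilon_1$. No input with $|f_j|\le c$ causes extinction. Under noise, for all $t\ge0$,*

$$\mathbb P(\tau\le t)\le C(1+t)\,e^{-c/\sigma^2}.$$

*The positive constants $c$ and $C$ may depend on $G$, $N$ and $\varepsilon$.*

Taking $N$ large and odd, and then $\varepsilon$ small, shows that $G_c$ cannot be raised in (a) or lowered in (b).

## 3. Event-driven map

Let $f=0$. Choose a complex solution $V+iy^2$ of $\dot v=v^2-1+I$ with $y>0$, and define a phase by $\dot\psi=y^2$. Primes denote derivatives in $\psi$. Substitution gives $V=yy'$ and

$$v_j=yy'+y^2\cot(p_j-\psi),\qquad y''+y=(I-1)\,y^{-3},\tag{3.1}$$

where the $p_j$ are constants. Neuron $j$ fires when $\psi\equiv p_j \pmod \pi$. We call $w=(y,y')$ the *frame*. Its initial value can be chosen freely, and this choice fixes $p=(p_1,\dots,p_N)$. We write $M_p=(G/N)\sum_j\delta_{p_j}$, extended $\pi$-periodically.

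### 3.1. $\delta$-pulses

For $\varepsilon=0$ we have $I\,dt=M_p(d\psi)$, and (3.1) becomes

$$y''+y+y^{-3}=M/y\tag{3.2}$$

with $M=M_p$. We allow $M$ to be any nonnegative $\pi$-periodic measure of mass $G$ per period. The *return map* $\Pi_M$ sends $w(0)$ to $w(\pi)$. It is defined when $y>0$ on $[0,\pi]$.

Equation (3.2) is a Volterra equation with the continuous kernel $\sin(\psi-s)$. Hence $\Pi_M$ is analytic in $w$ and in parameters that enter $M$ linearly. The map and these derivatives are continuous under weak convergence of $M$ on $[0,\pi]$. We metrize weak convergence by the $L^1$ distance between quantile functions. The ordered vectors $p$ with $M_p$ in a given ball then form a convex set.

Fixed points of $\Pi_M$ correspond to locked currents of period $P=\int_0^\pi y^{-2}d\psi$. Linearizing (3.2), the relative variation $\eta=\delta y/y$ satisfies, in the original time,

$$\ddot\eta+(2I-4)\eta=0.\tag{3.3}$$

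The Wronskian $\mathcal W=\eta_1\dot\eta_2-\eta_2\dot\eta_1$ equals $\delta y_1\delta y_2'-\delta y_2\delta y_1'$, so $\Pi_M$ preserves area.

### 3.2. Step pulses

Suppose that all $p_j$ lie in $[h,\pi-h]$ and that $\varepsilon$ is small. Pulses may overlap, but none is active when $\psi\equiv0$. So (3.1) again defines a planar return map $\Pi_{p,\varepsilon}$, whose fixed points are locked states.

**Lemma 3.1.** *Fix $h>0$. Let $M$ be supported in $[h,\pi-h]$, and let $\Pi_M$ be defined at $w$. If all $p_j\in[h,\pi-h]$ and $(M_p,\varepsilon)$ is close to $(M,0)$, then $\Pi_{p,\varepsilon}$ is defined near $w$. It is $C^1$ and subanalytic in $(p,w)$. As $(M_p,\varepsilon)\to(M,0)$, with $N$ fixed or varying, it tends to $\Pi_M$ in $C^1$, and*

$$\det D\Pi_{p,\varepsilon}=1-G\varepsilon+O(\varepsilon^2).$$

*These statements are uniform on compact sets of $(M,w)$.*

*Proof.* While the frame stays in a compact set, each pulse occupies a phase interval of length $O(\varepsilon)$. Thus $y$ solves (3.2) for a measure obtained by displacing $M_p$ by $O(\varepsilon)$. Continuity in $M$ gives existence and uniform convergence.

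Let $J=G/(N\varepsilon)$ and $Q(t)=\int_0^tI$. As an element of $L^2$, $Q$ is a $C^1$ function of the spike times. The equation for $V+iy^2-Q$ involves $Q$ but not $I$, so its solution is $C^1$ in the spike times too. By causality, the equations $\psi(t_n)=p_n$ have a triangular Jacobian with diagonal entries $y^2>0$. Hence the map is $C^1$, even when spikes coincide. For each of the finitely many orders of pulse emissions and terminations, the event times and frames satisfy analytic equations. Hence the map is subanalytic.

A pulse begins at a fixed phase, while its final phase varies by $2y^2\int_{t_n}^{t_n+\varepsilon}\eta\,dt$. Linearizing (3.1) therefore gives

$$\ddot\eta+4(I-1)\eta=2J\sum_n\delta_{t_n+\varepsilon}\int_{t_n}^{t_n+\varepsilon}\eta\,dt.\tag{3.4}$$

The right side is the measure $2I\eta\,dt$ delayed by at most $\varepsilon$. Gronwall's inequality bounds $\eta$ and $\dot\eta$ uniformly, and the solutions converge to those of (3.3). This proves $C^1$ convergence.

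Finally, take $\mathcal W(0)=1$. The Wronskian changes only at the times $t=t_n+\varepsilon$, where it jumps by

$$2J\int_{t-\varepsilon}^t\big[\eta_1(t)\eta_2(s)-\eta_2(t)\eta_1(s)\big]ds .$$

The bracket vanishes at $s=t$ and has derivative $\mathcal W(s)+O(\varepsilon)$ in $s$. So $\mathcal W=1+O(\varepsilon)$ throughout, and each of the $N$ jumps equals $-(G\varepsilon/N)(1+O(\varepsilon))$. ∎

## 4. Linear Stability Analysis of Locked States

### 4.1. Floquet multipliers for $\delta$-pulses

Area preservation makes the two multipliers of (3.3) reciprocal. The next lemma places them on the unit circle for all sufficiently fast locked states with at least three clusters, however far from the splay state.

**Lemma 4.1.** *Let $I=\sum_{k=1}^nJ_k\delta_{t_k}$ be locked, with $J_k>0$ and distinct $t_k\in(0,P)$.*

*(i) We have $J_k\tanh(P/2)\le2$ and $n\ge2$. If $n=2$, then $J_1=J_2$.*

*(ii) If $n\ge3$ and $P<\pi/\sqrt2$, the monodromy of (3.3) has trace in $(-2,2)$. Moreover, the solution with $\eta(0)=1$ and $\dot\eta(0)=0$ has $\dot\eta(P)>0$.*

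*Proof.* The antiperiodic Green function of $-d^2/dt^2+m^2$ is

$$g_m(t)=\frac{\sinh m(P/2-|t|)}{2m\cosh(mP/2)},\qquad |t|<P .$$

Define the positive definite matrices

$$A_{kl}=\sqrt{J_kJ_l}\,g_1(t_k-t_l),\qquad B_{kl}=2\sqrt{J_kJ_l}\,g_2(t_k-t_l).$$

Since $H\ge0$ has a two-dimensional kernel, the largest eigenvalue of $A$ is $1$ and is double. The diagonal entries of $A$ are $J_k\tanh(P/2)/2$, and $A$ is the identity if $n=2$. This proves (i).

Let $\beta_1\ge\dots\ge\beta_n>0$ be the eigenvalues of $B$, and let $L=-d^2/dt^2+4-2I$. Every nonzero solution $u$ of (2.2) is antiperiodic, so

$$\langle u,Lu\rangle=\int_0^P(2u^2-\dot u^2)\,dt\le\Big(2-\frac{\pi^2}{P^2}\Big)\int_0^Pu^2dt<0.\tag{4.1}$$

Thus $L$ is negative on a two-dimensional space, which means $\beta_2>1$.

For an upper bound, observe that

$$2g_2=(1+\operatorname{sech}P)\,g_1k,\qquad k(t)=\frac{\cosh(P/2-|t|)}{\cosh(P/2)} .$$

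The function $k$ is a normalized periodic Green function. The matrix $K=(k(t_i-t_j))$ is therefore positive definite with unit diagonal. By Schur's product theorem, the entrywise product $(\mathrm{Id}-A)\circ K=\mathrm{Id}-A\circ K$ is positive semidefinite. Hence $\beta_1\le1+\operatorname{sech}P$.

Let $\Delta(\lambda)$ be the trace of the monodromy of $\ddot\eta=(4-2\lambda I)\eta$. It is the discriminant of a periodic Jacobi problem, and it has degree $n$. The roots of $\Delta+2$ are the antiperiodic eigenvalues $1/\beta_k$, with multiplicity. Evaluating at $\lambda=0$ gives

$$\Delta(\lambda)+2=4\cosh^2P\,\prod_{k=1}^n(1-\lambda\beta_k).$$

For $1/\beta_2\le\lambda\le\min(1,1/\beta_3)$, the first two factors have product at most $\operatorname{sech}^2P$. The remaining factors lie in $[0,1)$. So $\Delta<2$ on this interval.

By standard band theory [8, 23], $\Delta$ reaches $2$ between $1/\beta_2$ and $1/\beta_3$. Consequently $\beta_3<1$, and $\lambda=1$ lies inside the second stability band.

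The Neumann eigenvalues are simple, and one lies in each closed instability interval, including the one below the first band. Exactly two of them are thus less than $1$. The number $\dot\eta(P)$ is positive at $\lambda=0$ and changes sign at each Neumann eigenvalue. It is therefore positive at $\lambda=1$. ∎

### 4.2. Step pulses: proof of Theorem 2.2(b)

Let $\mathcal P$ be the set of locked states with $P<\pi$. By Lemma 2.1 their periods lie in $[4/G,P_-]$, so $\mathcal P$ is compact. Since $G>G_c$, we have $P_-<\pi/\sqrt2$.

Let $\mathcal A\subset\mathbb R^N$ consist of the potentials of these states at times at least $1/(GN)$ away from every spike. This set is compact and meets every orbit of $\mathcal P$. We take $\varepsilon<1/(4GN)$, so no pulse is active on $\mathcal A$.

At each point of $\mathcal A$ choose the frame $w=(1,0)$. It is a fixed point of the corresponding map $\Pi_{p,\varepsilon}$. We claim that for small $\varepsilon$ all these fixed points have both multipliers inside the unit circle.

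Otherwise, take a sequence of counterexamples with $\varepsilon\to0$. Along a subsequence, the currents converge to a locked sum of $\delta$-pulses with $P\le P_-$. Its weights are multiples of $G/N$. As $N$ is odd, Lemma 4.1(i) shows that it has at least three atoms. By Lemmas 4.1(ii) and 3.1, the traces converge to a number in $(-2,2)$. The multipliers are then eventually nonreal, with squared modulus $1-G\varepsilon+O(\varepsilon^2)<1$. This proves the claim.

Fix such an $\varepsilon$. States near a point of $\mathcal A$, with no active pulse, are described by the same frame and nearby phases $\hat p$. In a suitable norm, the maps $\Pi_{\hat p,\varepsilon}$ are uniform contractions near $w$. Their fixed points are locked states with $P<\pi$. All these solutions therefore converge to members of $\mathcal P$, uniformly and exponentially.

By compactness there are $\rho>0$ and $T$ with the following property. Every unforced solution that starts within $\rho$ of $\mathcal A$, with no active pulse, is within $\rho/2$ of $\mathcal A$ at some time in $[1,T]$, and no spike occurs within $1/(2GN)$ of that time. On $\mathcal A$ we have $\max_jv_j>1$, and we take $\rho$ so small that this also holds within distance $\rho$.

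By Lemma C.1 there is $\rho'>0$ such that the forced solution is within $\rho$ of $\mathcal A$ at the same time, with no active pulse, provided that

$$\max_j\,\sup_{t\le T}\Big|\int_0^tf_j\Big|\le\rho' .\tag{4.2}$$

For small $\rho'$, such an input cannot raise an extinct network to $\max_j v_j>1$. So extinction has not occurred in between. We repeat the argument on successive time blocks, after a first block that brings the splay state to $\mathcal A$.

Extinction thus requires (4.2) to fail on some block. This takes amplitude greater than $\rho'/T$ and energy at least $\rho'^2/(2T)$. Under noise, each block fails with conditional probability at most $4Ne^{-\rho'^2/(2T\sigma^2)}$, and at most $t+2$ blocks begin by time $t$. ∎

## 5. Continuous Family of Periodic Solutions

From now on $2\pi<G<G_c$. Write

$$G/\pi=R+1/R,\qquad 1<R<\sqrt2,\qquad r_\pm=R^{\pm1/2}.$$

For the uniform measure $M^0=(G/\pi)\,d\psi$, equation (3.2) has the equilibria $y=r_\pm$. The point $r_-$ is a saddle. The point $r_+$ is the infinite size limit of the fast splay state. It is a center with frequency

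$$\Omega=\sqrt{2-2/R^2}\in(0,1).\tag{5.1}$$

In particular, for each large $N$ and all sufficiently small $\varepsilon$, the fast splay state is Lyapunov stable in this regime too. Its trace is close to $2\cos\pi\Omega$, so the contraction argument of §4.2 applies to it.

Let $M$ be even, and let $y$ solve (3.2) with $w(0)=(r,0)$. Define

$$\Phi(M,r)=y'(\pi),\qquad \tilde r=y(\pi).$$

If $\Phi=0$, then $y$ is even about $0$ and $\pi$, and $\Pi_M$ exchanges $(r,0)$ and $(\tilde r,0)$. These zeros describe locked states when $r=\tilde r$ and period-doubled states otherwise.

Our path will end near the three-cluster measure

$$M^*=a\,\delta_{\pi/4}+b\,\delta_{\pi/2}+a\,\delta_{3\pi/4},\qquad a=\frac{G-1+\zeta}{3},\quad b=a+1-\zeta.\tag{5.2}$$

Here $\zeta>0$ is small and fixed, so that $7/4<a<2$ and $5/2<b<3$. By Lemma A.1, $\Pi_{M^*}$ has a hyperbolic two-cycle $\mathcal D$ whose unstable manifold leads to extinction.

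To transfer the path to step pulses, we need to control the return map at two points at once, even when they merge. We therefore introduce

$$E(M;r,\tilde r)=\Big(\Pi_M(r,0),\ \frac{\Pi_M(r,0)-\Pi_M(\tilde r,0)}{r-\tilde r}\Big)\in\mathbb R^4,$$

where the quotient is read as a derivative when $r=\tilde r$.

**Proposition 5.1.** *Let neighborhoods of $M^0$, $M^*$, $(r_+,0)$ and $\mathcal D$ be given. There are $h>0$ and a continuous path $(M_s,r_s)$, $0\le s\le1$, of zeros of $\Phi$ with the following properties.*

*(i) The measures $M_s$ vanish on $(-h,h)$ and dominate a fixed positive multiple of Lebesgue measure on $[h,\pi-h]$.*

*(ii) We have $r_0=\tilde r_0$, and $M_0$ and $(r_0,0)$ lie in the given neighborhoods of $M^0$ and $(r_+,0)$.*

*(iii) $M_1$ and $(r_1,0)$ lie in the given neighborhoods of $M^*$ and $\mathcal D$.*

*(iv) For every $s$, the derivative $D_ME(M_s;r_s,\tilde r_s)$ maps the smooth densities of mean zero supported in $(h,2h)$ onto $\mathbb R^4$.*

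*Proof.* Let $U_h$ be the uniform measure of mass $G$ on $[h,\pi-h]$. Let $M^\kappa$ be obtained from $M^*$ by splitting the atom $b$ into equal atoms at $\pi/2\pm\kappa$. Consider

$$M(\theta)=(1-\delta)\big[(1-\theta)U_{2h}+\theta M^\kappa\big]+\delta U_h,\qquad 0\le\theta\le1 .$$

We choose $\kappa$, then $h$, then $\delta$ small and positive.

All atoms of $M^\kappa$ are smaller than $2$. By Lemma B.2, the zeros of $\Phi(M(\theta),r)$ form a compact subset of its domain, with bounds independent of $h$ and $\delta$. This zero set is analytic, so it has finitely many components, each arcwise connected. By homotopy invariance of degree, the local degrees in $r$, summed over a component, are the same at $\theta=0$ and $\theta=1$.

*The end $\theta=0$.* By Lemma B.1, the only zeros for $M^0$ are $r_\pm$. At $r_+$ we have $\partial_r\Phi=-\Omega\sin\pi\Omega<0$, and at $r_-$ we have $\partial_r\Phi>0$. For small $h$, the measure $M(0)$ therefore has exactly two zeros, near $r_+$ and $r_-$, with degrees $-1$ and $+1$.

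Both are fixed points. Indeed, the function $y'(\pi/2)$ also has simple zeros near $r_\pm$, and its zeros give $\pi$-periodic solutions. Let $\mathcal C$ be the component that contains the zero near $r_+$. Its total degree is at most $0$.

*The component $\mathcal C$ reaches $\theta=1$.* Apply degree invariance to $y'(\pi/2)$. Its component through the zero near $r_+$ lies in $\mathcal C$ and consists of locked states. If it missed $\theta=1$, it would contain the zero near $r_-$. The periods at these two zeros are close to $\pi/R$ and $\pi R$. Some locked state would then have $P=\pi$, contrary to Lemma 2.1.

*The end $\theta=1$.* By Lemma A.2, every zero for $M^\kappa$ has $\partial_r\Phi>0$ or lies in the given neighborhood of $\mathcal D$. By compactness the same holds for $M(1)$ when $\delta$ is small. The zeros of $\mathcal C$ at $\theta=1$ form a nonempty set of total degree at most $0$. They cannot all have positive derivative, so one of them lies near $\mathcal D$. An arc in $\mathcal C$ now gives (i)–(iii).

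*Surjectivity.* Property (iv) is open, so by compactness it suffices to check it at all zeros for $\delta=0$. Then $M(\theta)$ vanishes on $(-2h,2h)$. There the solution with initial frame $(y_0,y_0')$ is

$$y^2=(y_0\cos\psi+y_0'\sin\psi)^2-y_0^{-2}\sin^2\psi .$$

To first order, adding a density $\nu$ precomposes $\Pi_M$ with $\mathrm{Id}+\int Z_p\,\nu(p)\,dp$. Here $Z_p$ is the kick at phase $p$, pulled back to $\psi=0$. Since the flow preserves area, $Z_p=(-\partial_{y_0'},\partial_{y_0})\log y(p)$. With $x=\tan p$ this gives

$$Z_p(r,0)=\frac1{r^4-x^2}\Big(-r^3x,\ \frac{r^4+x^2}{r}\Big).$$

Consider the constant $1$, these two components, and their divided differences between $r$ and $\tilde r$. These five rational functions of $x$ are linearly independent. To see this, separate the even and odd ones and compare the poles at $r^2$ and $\tilde r^2$, or the double poles if $r=\tilde r$.

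Mean-zero densities can thus prescribe both $\int Z_p\nu$ and its divided difference. The variation of $E$ is obtained from these by a block triangular matrix with the invertible diagonal blocks $D\Pi_M(r,0)$ and $D\Pi_M(\tilde r,0)$. ∎

## 6. Extinction by Weak Inputs

Step pulses dissipate area and destroy the reversibility used in §5. We compensate by correcting the constants of motion, so that the true return map agrees exactly with $\Pi_{M_s}$ on the orbit being followed.

*Proof of Theorem 2.2(a).* The fixed point $(r_+,0)$ of $\Pi_{M^0}$ is nondegenerate by (5.1), and $\mathcal D$ is hyperbolic. Choose small balls $\mathcal N^0$ and $\mathcal N^*$ around $M^0$ and $M^*$, and neighborhoods of these two orbits. We choose them so that the orbits have unique continuations, respectively nondegenerate and hyperbolic, for all maps $C^1$-close to those of the corresponding ball. Take the path of Proposition 5.1, with its ends in the interiors of these sets.

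*Transfer of the path.* By (iv) and a partition of unity, there are mean-zero densities $\nu_1(s),\dots,\nu_4(s)$, continuous in $s$, such that

$$E\Big(M_s+\sum_k\xi_k\nu_k(s);r_s,\tilde r_s\Big)-E(M_s;r_s,\tilde r_s)=\xi+o(|\xi|)$$

uniformly in $s$. Fix a small $\varrho>0$. For $|\xi|\le\varrho$ the error term is at most $\varrho/2$. The corrected measures still satisfy (i), and they lie inside $\mathcal N^0$ and $\mathcal N^*$ at the two ends.

Let $p_j(s,\xi)$ be the $(j-\frac12)/N$ quantile of the corrected measure. By (i) it is continuous in $(s,\xi)$, and $M_p$ is within $O(1/N)$ of that measure.

Let $\hat E(s,\xi)$ be the value of $E$ at $(r_s,\tilde r_s)$ computed with $\Pi_{p(s,\xi),\varepsilon}$, minus $E(M_s;r_s,\tilde r_s)$. By Lemma 3.1 there are $N_0$ and $\varepsilon_0$, depending only on $G$, such that

$$|\xi-\hat E(s,\xi)|\le\varrho\qquad\text{for }N\ge N_0,\quad\varepsilon\le\varepsilon_0,\quad|\xi|\le\varrho .$$

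Browder's theorem [5] states that a continuous family of self-maps of a closed ball, indexed by $s\in[0,1]$, has a connected set of fixed points that meets both $s=0$ and $s=1$. Applied to $\xi\mapsto\xi-\hat E(s,\xi)$, it gives a compact connected set on which $\hat E=0$. On this set $\Pi_{p,\varepsilon}$ exchanges $(r_s,0)$ and $(\tilde r_s,0)$.

The solutions $(p,w)$ of $\Pi_{p,\varepsilon}^2(w)=w$ form a subanalytic set. Any two points of a compact connected subanalytic set are joined in it by a rectifiable arc [3]. We thus obtain a rectifiable path of periodic solutions of (2.1) between the two ends.

*The first end.* By Lemma B.3, the splay state is joined through locked states to the fixed point $(r_+,0)$ of a map $\Pi_{\hat p,\varepsilon}$ with $M_{\hat p}\in\mathcal N^0$. The phases $\hat p_j$ lie in a fixed interval $[h',\pi-h']$. Move along the segment from $\hat p$ to the initial phases of the transferred path. The measures stay in $\mathcal N^0$ and keep a gap at $\psi=0$. The unique fixed point near $(r_+,0)$ follows a $C^1$ curve, which ends at $(r_0,0)$.

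*The second end.* In the same way, move the final phases along a segment to an exact three-cluster vector $p^*$, with $M_{p^*}$ within $O(1/N)$ of $M^*$. The two-cycle follows the unique continuation of $\mathcal D$.

Compact pieces of unstable manifolds depend continuously on the map in the $C^1$ topology. So, after enlarging $N_0$ and reducing $\varepsilon_0$, the unstable manifold of this cycle contains a point close to that of Lemma A.1. From this point one cluster fires, and all potentials are below $1-\zeta/2$ when its pulses end. The network then relaxes to rest.

We have joined the splay state, by a rectifiable path of periodic solutions, to a periodic solution whose unstable manifold leads to extinction. Lemma C.2 gives all the assertions of (a). ∎

## 7. Conclusions

A splay state can be Lyapunov stable and still have no barrier against weak inputs. For brief pulses and large networks this loss of robustness occurs at rates between $1/\pi$ and $\sqrt2/\pi$. With the membrane time constant of 20 ms used in [7], the range is about 16 to 22.5 Hz. At the upper end, the collective oscillation (5.1) takes exactly two firing cycles. The route to extinction passes through period-doubled states, which gives a concrete part of the boundary between activity and rest that [7] asked about.

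Long pulses can sustain robust activity at the same couplings, in agreement with the role assigned to slow synapses in [25]. Let $\varepsilon>\pi G/(G-2\pi)$, and suppose that $I\ge2$ and $|f_j|\le c$ during a window of length $\varepsilon$. Each neuron fires more than $\varepsilon\sqrt{1-c}/\pi-1$ times in this window. For small $c$ this gives $I>2$ at its end, so such inputs never stop the activity.

Two questions remain open. For even $N$ and $G>G_c$, the family contains a degenerate state with two equal clusters, which our proof of (b) does not cover. Part (a) bounds the probability of extinction from the splay state, but not the mean lifetime, because noise might also carry the network to other long-lived states.

## Appendix A. Explicit solutions for three and four clusters

Consider atoms $J_n$ at increasing phases $p_n$. Let $T_n$ be the time between spikes $n$ and $n+1$, and put

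$$x_n=\coth T_n,\qquad d_n=x_{n-1}+x_n-J_n .$$

Then $x_n$ is the largest potential just after spike $n$. At the spike times, solutions of (2.2) satisfy

$$\frac{u_{n+1}}{\sinh T_n}+\frac{u_{n-1}}{\sinh T_{n-1}}=d_nu_n .$$

They have the form $u=\sin(\psi-\phi)/y$, and their Wronskian gives $\sinh T_n=\sin(p_{n+1}-p_n)/(y_ny_{n+1})$. With at least three atoms per period, it follows that $d_n>0$ and

$$d_nd_{n+1}=c_n(x_n^2-1),\qquad c_n=\frac{\sin(p_{n+1}-p_{n-1})\sin(p_{n+2}-p_n)}{\sin(p_n-p_{n-1})\sin(p_{n+2}-p_{n+1})}.\tag{A.1}$$

For three atoms $c_n=1$, and for four atoms $1/c_n+1/c_{n+1}=1$. The pair $(x_n,d_n)$ determines the frame, and firing continues as long as $x_n>1$.

### A.1. Three clusters

A zero of $\Phi(M^*,\cdot)$ gives a periodic sequence of values $x_n$ of the form $z,x,\tilde x,\tilde z,\tilde x,x$. Here $z$ belongs to the interval around $\psi=0$.

Put $q=a-x$. Equation (A.1) for $z$ gives $q=z-\sqrt{z^2-1}=r^{-2}$ and $z+x-a=(1-q^2)/(2q)$. The remaining equations reduce to

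$$F(x)=F(\tilde x)=x+\tilde x-b,\qquad F(x)=\frac{2q(x^2-1)}{1-q^2},\qquad 1<x,\tilde x<a.\tag{A.2}$$

Conversely, every solution of (A.2) gives a zero of $\Phi(M^*,\cdot)$.

**Lemma A.1.** *For small $\zeta$, (A.2) has exactly one solution with $x<\tilde x$. The corresponding two-cycle $\mathcal D$ is hyperbolic. Its unstable manifold contains a point from which the next spike leaves all potentials at most $1-\zeta$.*

*Proof.* For $0<q\le1/4$ we have $x>3/2$, and

$$\frac{d\log F}{dq}\ge\frac1q-\frac{2x}{x^2-1}>0 .$$

A solution with $x<\tilde x$ therefore has $q>1/4$, which gives $F(x)\ge\frac{16}{15}(x-1)$. With $\tilde q=a-\tilde x$, (A.2) also reads $F(x)=x-1+\zeta-\tilde q$. Hence $x-1\le15\zeta$ and $\tilde q\le\zeta$.

Write $x=1+\zeta\xi$, and define

$$d_*=\frac{a(2-a)}{2(a-1)}<\frac13,\qquad m(D)=\frac2D+\frac1{(a^2-1)D}-1 .$$

After division by $\zeta$, (A.2) becomes $m(d_*)\xi=1+O(\zeta)$, with an analytic error term. It has a unique solution, close to $\xi_*=1/m(d_*)\in(0,1/5)$.

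Now start from $(x_0,d_0)=(1+\zeta\xi,D)$, with $(\xi,D)$ near $(\xi_*,d_*)$. Apply (A.1) with the successive kicks $b,a,a,b,a,a$. Up to terms $O(\zeta^2)$,

$$d_1=d_4=\frac{2\zeta\xi}D,\qquad a-x_1=\zeta\Big(1+\xi-\frac{2\xi}D\Big),\qquad \frac1{d_2}=\frac{d_1}{a^2-1},$$

$$x_3=2a-x_1-\frac1{d_2},\qquad x_4=1+\zeta\big[(2m(D)+1)\xi-2\big].$$

Write $(x_6,d_6)=(1+\zeta\xi',D')$. With $\varphi(d)=2(a-1)(1-d_*/d)$, the last two steps give

$$d_5=D\Big(2m(D)+1-\frac2\xi\Big)+O(\zeta),$$

$$\zeta\xi'=\varphi(d_5)+O(\zeta),\qquad D'=d_5+\varphi(d_5)+O(\zeta).$$

All errors are analytic in $(\xi,D,\zeta)$, and $x_0,\dots,x_5>1$. At the cycle, this map has determinant $1$ and trace of exact order $1/\zeta$. So $\mathcal D$ is hyperbolic.

For $|\xi'|\le1$ and $D$ near $d_*$, the implicit function theorem solves these equations in the form

$$\xi=\Xi(D)+O(\zeta),\qquad D'=d_*+O(\zeta).\tag{A.3}$$

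Here $\Xi(d_*)=\xi_*$, and the errors are $O(\zeta)$ in $C^1$ as functions of $(\xi',D)$.

Consider sequences $(\xi_n,D_n)_{n\le0}$ with $\xi_0=-1$, $|\xi_n|\le1$ and $|D_n-d_*|\le\sqrt\zeta$. In the norm $\sup_n\max(|\xi_n|,\zeta^{-1/2}|D_n|)$, relation (A.3) defines a contraction with constant $O(\sqrt\zeta)$. Its fixed point is a backward orbit that ends at $x=1-\zeta$. Its distances $e_n$ from the cycle satisfy $e_n\le O(\sqrt\zeta)\max(e_{n-1},e_{n+1})$ for $n\le-1$. They therefore decay geometrically as $n\to-\infty$. ∎

### A.2. Four clusters

**Lemma A.2.** *Fix $\zeta$ and a neighborhood of $\mathcal D$. For small $\kappa$, every zero $r$ of $\Phi(M^\kappa,\cdot)$ has $\partial_r\Phi>0$, or $(r,0)$ lies in this neighborhood.*

*Proof.* The values $x_n$ now follow the pattern $z,x,X,\tilde x,\tilde z,\tilde x,X,x$. Here $X$ belongs to the interval between the two atoms of weight $e=b/2$. The coefficient $c$ in (A.1) for the intervals $z$ and $X$ decreases to $1$ as $\kappa\to0$. With $d=z+x-a$, the equations are

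$$d^2=c(z^2-1),\qquad (c-1)\,d\,(X+x-e)=c(x^2-1),\tag{A.4}$$

the same two equations with tildes, and

$$(X+x-e)(X+\tilde x-e)=c(X^2-1).\tag{A.5}$$

It suffices to verify the conclusion along a subsequence of any sequence of zeros with $\kappa\to0$.

Put $q=z-\sqrt{z^2-1}\in(0,1)$ and $\lambda=(c-1)d/2$. Then (A.4) gives

$$x=a-q+\lambda(1+o(1)),\qquad 2\lambda(X+x-e)=c(x^2-1).$$

If $x\to\infty$, then $\lambda\sim x$, and the second equation fails. So $x$ and $\tilde x$ are bounded, and we may assume that they converge.

*Case 1: $X$ converges.* If $d$ is bounded, then $\lambda\to0$ and $x\to1$. If $d\to\infty$, then $q\to0$ and $\lim x\ge a$. The same holds for $\tilde x$. In the limit, (A.5) reads

$$(X-1)(x+\tilde x-b)+(x+1-e)(\tilde x+1-e)=0 .$$

The second term is positive, because $e<2$. If either limit were at least $a$, the first term would be nonnegative. Hence $x,\tilde x\to1$, and $z,\tilde z$ are bounded.

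The spikes thus form pairs whose mutual distances tend to infinity. By (A.4) and (A.5), a pair with weights $J\in\{a,e\}$ has a limiting separation $T>0$ with $J(1+\exp(-T))=2$.

Form the matrix $B$ of Lemma 4.1 with the periodic Green function on the doubled period. It tends to a block diagonal matrix, whose blocks have largest eigenvalues $J(1+\exp(-2T))/2<1$. So $L$ is eventually positive on periodic functions. By even reflection it is positive with Neumann conditions on $0\le\psi\le\pi$. Therefore $\partial_r\Phi>0$.

*Case 2: $X\to\infty$.* Now $\lambda\to0$, and the limits of $x$ and $\tilde x$ lie in $[1,a]$. By (A.4), $(c-1)X$ tends to both $F(x)$ and $F(\tilde x)$. By (A.5) it tends to $x+\tilde x-b$.

The function $F$ vanishes only at $1$ and $a$, and $b\notin\{2,a+1,2a\}$. So the limits lie in $(1,a)$ and solve (A.2). The zeros $r=q^{-1/2}$ converge to the corresponding zero for $M^*$.

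If $x\ne\tilde x$, this zero lies on $\mathcal D$. If $x=\tilde x$, it is a locked state. Lemma 4.1(i) then gives $\tanh(P/2)\le2/b<4/5$, so $P<\log9<\pi/\sqrt2$. By Lemma 4.1(ii), $\partial_r\Phi>0$ at the limit, and hence also near it. ∎

## Appendix B. The infinite size limit

**Lemma B.1.** *For $2\pi<G<G_c$, every positive $2\pi$-periodic solution of (3.2) with $M=M^0$ is constant.*

*Proof.* With $g=R+1/R$, the equation is $y''=-U_y(y)$, where $2U=y^2-y^{-2}-g\log y^2$. Put $\Theta=U_y-y=y^{-3}-g/y$. Since $\int y''^2=\int U_{yy}\,y'^2$, Wirtinger's inequality for $y'$ gives

$$\int_0^{2\pi}\Theta_y(y)\,y'^2\,d\psi\ge0 .$$

For a nonconstant solution of energy $\mathcal E$, this integral is a positive multiple of $\int\Theta_y\sqrt{\mathcal E-U}\,dy$. Decomposing it along the sublevel sets of $U$ writes it as a positive average of $\Theta(y_2)-\Theta(y_1)$, over pairs $y_1<y_2$ with $U(y_1)=U(y_2)$.

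For such a pair let $k=y_1y_2$ and $l=\log(y_2/y_1)$. Equality of the potentials reads $(k+1/k)\sinh(l)/l=g$, so $k<R$. Consequently

$$\frac{\Theta(y_2)-\Theta(y_1)}{y_2-y_1}=\frac gk-\frac{y_1^2+k+y_2^2}{k^3}\le\frac{gk-3}{k^2}<\frac{R^2-2}{k^2}<0 .$$

The integral is then negative, a contradiction. ∎

**Lemma B.2.** *Let $\ell,\gamma>0$, and suppose that $M$ gives mass at most $2-4\gamma$ to every closed interval of length $2\ell$. Then $y$, $1/y$ and $|y'|$ are bounded in terms of $G,\ell,\gamma$ for all positive $2\pi$-periodic solutions of (3.2).*

*Proof.* Put $z=y^2$ and $V=z'/2$. Then

$$dV=dM-\Big(\frac{1-V^2}z+z\Big)d\psi.\tag{B.1}$$

Any increase of $V$ within $[-1,1]$ thus uses at least the same amount of mass.

Translate a minimum $z_0$ of $z$ to $\psi=0$, so that $V(0-)\le0\le V(0+)$. After a reflection if necessary, $V(0+)+M(0,\ell]\le1-2\gamma$. Hence $V\le1-2\gamma$ and $z\le z_0+2\psi$ on $(0,\ell]$.

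Suppose that $V\le-1+\gamma$ somewhere in $(0,\gamma\ell/4]$. Then $V\le-\gamma$ from there up to $\ell$. This gives $z(\ell)\le z_0+\gamma\ell/2-3\gamma\ell/2<z_0$, which is impossible.

So $|V|\le1-\gamma$ on $(0,\gamma\ell/4]$. Integrating (B.1) there gives

$$\gamma\int_0^{\gamma\ell/4}\frac{d\psi}{z_0+2\psi}\le2 ,$$

which bounds $z_0$ from below. Next,

$$y(\psi)+y(\psi+\pi)=\int_\psi^{\psi+\pi}\sin(s-\psi)\,(y''+y)\le\frac G{\min y}.$$

Finally, $y''$ has bounded mass and $y'$ has mean zero, so $y'$ is bounded. ∎

**Lemma B.3.** *Let a neighborhood $\mathcal N^0$ of $M^0$ be given. There is $h'>0$ such that the following holds for all large $N$ and all small $\varepsilon$, with independent thresholds. Every fast splay state is joined, by a Lipschitz path of locked states, to one with frame $(r_+,0)$, phases $\hat p_j\in[h',\pi-h']$ and $M_{\hat p}\in\mathcal N^0$.*

*Proof.* For small $s\ge0$, place the spikes at $t_j=P\chi((j-\frac12)/N)$ modulo $P$, where

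$$\chi(x)=s+(1-2s)x+\xi_1\sin2\pi x+\xi_2(1-\cos2\pi x).$$

Let $\mathcal M(s,P,\xi)\in SL_2(\mathbb R)$ be the monodromy of (2.2) in the time $t/P$. As $N\to\infty$ and $\varepsilon\to0$, it converges uniformly to a smooth function $\mathcal M^\infty$, with $\mathcal M^\infty(0,P_-,0)=-\mathrm{Id}$.

The convergence also holds in the Lipschitz norm in $(P,\xi)$. To see this, note that $\mathcal M^{-1}\delta\mathcal M$ is the integral of the variation of the potential against a matrix $S$ of products of two solutions. The limit current has no atoms, so $S$ and $\dot S$ converge uniformly. A variation of $\xi$ contributes, for each spike, its weight times its displacement times the mean of $\dot S$ over its pulse. A variation of $P$ similarly contributes values of $S$. These contributions form convergent Riemann sums. Only $O(N\varepsilon)$ pulses straddle the end of the period. Their endpoints move at speed $O(\varepsilon)$, so together they contribute $O(\varepsilon)$.

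At $(0,P_-,0)$, the variation of $\mathcal M^\infty$ is an invertible function of the mean and the two first Fourier coefficients of the varied potential. The mean is $GP-P^2$, whose derivative $G-2P_-$ is nonzero. The parameters $\xi_1$ and $\xi_2$ vary the two first harmonics. So $D_{(P,\xi)}\mathcal M^\infty$ is invertible.

The contraction principle now solves $\mathcal M=-\mathrm{Id}$ uniquely near $(P_-,0)$, for $s$ in a fixed small interval $[0,s_0]$. The solution is Lipschitz in $s$, and it describes locked states. The period of any fast splay state tends to $P_-$, because its current tends weakly to a locked constant. By uniqueness, the solution at $s=0$ is therefore the splay state.

At $s=s_0$ there is no spike within $s_0P$ of $t=0$. Choose the frame $(r_+,0)$ at that time. For small $s_0$, the current is weakly close to the constant $1+R^2$, so $y$ stays close to $r_+$. The phases then have the required properties. ∎

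## Appendix C. Dependence on inputs and noise

Here $G$, $N$ and $\varepsilon$ are fixed. We compare nearby states through the phases $\arctan v_j$ modulo $\pi$ and the ages of corresponding pulses. A pulse not yet emitted has age $0$, and a terminated pulse has age $\varepsilon$.

Let $\omega_j=\int_0^tf_j$, or $\omega_j=\sigma W_j$ in the case of noise, and let $Q=\int_0^tI$. The variable defined by $\tan\vartheta_j=v_j-\omega_j-Q$ satisfies

$$\dot\vartheta_j=\big(\sin\vartheta_j+(\omega_j+Q)\cos\vartheta_j\big)^2-\cos^2\vartheta_j.\tag{C.1}$$

This equation defines the model for every continuous $\omega$.

**Lemma C.1.** *On a bounded time interval, near a compact family of unforced solutions, the state is a Lipschitz function of the initial state and of $\omega$ in the supremum norm.*

*Proof.* Spikes occur at $\vartheta_j\equiv\pi/2$, where $\dot\vartheta_j=1$. The ages of the pulses at time $t$, and hence $Q(t)$, are therefore Lipschitz functions of the initial ages and of $\vartheta|_{[0,t]}$ in the supremum norm. Apply Gronwall's inequality to (C.1). ∎

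**Lemma C.2.** *Suppose that the initial state is joined by a rectifiable path of periodic solutions, as in §6, to a hyperbolic cycle whose unstable manifold contains a solution converging to rest. Then the conclusions of Theorem 2.2(a) hold.*

*Proof. Steering.* Consider an unforced reference segment, taken from the path or from the unstable solution, in which every neuron fires at least seven times. We claim that any state within a small distance $\delta$ of its start can be brought exactly to its end by an input of amplitude $O(\delta)$.

Prescribe for each neuron its own unforced spike times during the first three cycles, and the reference spike times afterwards. By Lemma C.1, corresponding times differ by $O(\delta)$. The prescribed spikes determine $I$.

Use no input on the interspike intervals in progress at the start. They end while $I$ is still the unforced current. On each later interspike interval of neuron $j$, let $f_j$ be the lowest Dirichlet eigenvalue of $H$ on that interval. The neuron then fires exactly as prescribed.

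This eigenvalue vanishes for the reference solution. It is Lipschitz in the endpoints and in $I\in L^1$, so it is $O(\delta)$. After the fifth cycle, the current and the potentials coincide with the reference ones. This proves the claim.

*Deterministic inputs.* Cut the path into $O(1/\delta)$ pieces of length at most $\delta$. At each cut point, follow the periodic solution for seven periods. Then pass to the unstable solution at a point within $\delta$ of the cycle. It reaches the interior of the extinct set in time $O(\log(1/\delta))$.

We obtain $O(1/\delta)$ reference segments of bounded duration, each starting within $\delta$ of the end of the previous one. Steering along them causes extinction in time $O(1/\delta)$, with amplitude $O(\delta)$ and energy $O(\delta)$. Hence $\mathcal B=0$.

*Noise.* Take $\delta=\sigma$. Suppose that the noisy state is within $2\sigma$ of the start of a segment, and let $f=O(\sigma)$ be the steering input. For a fixed small $c$, consider the event

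$$\Big|W_j(t)-\sigma^{-1}\int_0^tf_j\Big|\le c\quad\text{for all }j\text{ and all }t\text{ in the segment},$$

with time and Brownian increments measured from the start of the segment. By the Cameron–Martin theorem, its conditional probability is at least some $c'>0$ independent of $\sigma$.

On this event, Lemma C.1 puts the noisy state within $\sigma$ of the end of the segment. It is then within $2\sigma$ of the start of the next one. All $O(1/\sigma)$ segments succeed with probability at least $e^{-C/\sigma}$. ∎
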